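\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\def\real{\mathbb{R}}
\def\supp{\text{Supp}}
\def\sgn{\text{Sign}}
\def\hA{\widehat{A}}
\def\hL{\widehat{L}}
\def\hQ{\widehat{Q}}
\def\tA{\widetilde{A}}
\def\tL{\widetilde{L}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cQ{\mathcal{Q}}
\def\cW{\mathcal{W}}
\def\Cmin{\mathcal{C}_{\min}}
\def\Dmax{\mathcal{D}_{\max}}
\def\Pc{\Pi_{\mathrm{col}}}
\def\Prow{\Pi_{\mathrm{row}}}
\def\eps{\epsilon}

\title{Dependence Graphs of Time Series with Latent Factors:\\
A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a theorem of Jalali and Sanghavi, according to which a
sparse plus low-rank convex program recovers the dependence graph of a partially
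observed linear stochastic system. The theorem is {\em false as stated}: we give
a system that meets all of its hypotheses and violates each of its conclusions,
and we show that no estimator attains its bound on the low-rank part. We then
give a short proof of a corrected theorem for the same program, in discrete and
continuous time, under a stronger identifiability condition and with different
regularizers. The corrected theorem retains exact signed support recovery from
an observation time logarithmic in the dimension, and lowers the dependence of
that time on the degree $s$ from $s^3$ to $s^2$. Its proof rests on an entrywise
bound for nuclear norm regression, obtained by summing one geometric series.
\end{abstract}

\section{Introduction}

A linear stochastic system describes a collection of time series, such as prices
or gene expression levels, through a drift matrix whose non-zero entries say
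which series act on which. When some series are hidden, a regression on the
visible ones confuses direct interactions with shared hidden causes. Jalali and
Sanghavi \cite{JS} observed that the resulting bias has low rank, and proposed
to remove it by fitting a sparse matrix plus a low-rank one. Their main theorem
asserts that a graph of degree $s$ on $p$ visible series is recovered after time
$O(s^3\log p)$, with no lower bound on the singular values of the bias.

Our aim is a simple proof of this result. A proof at full strength cannot be
given, because the statement has counterexamples (Theorem~\ref{thm:false}). We
therefore prove a corrected statement (Theorem~\ref{thm:main}), and list in
Remark~1 what it keeps and what it gives up. The proof uses three lemmas. It has
no need for the tangent spaces, non-convex oracle problem, alternating
projection certificate, Schur complement perturbation bound, or coupling of
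discrete and continuous time that appear in \cite{JS}, and it uses no lemma from
that paper.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:setting} sets
up the model and explains the idea, Section~\ref{sec:main} states the results,
and Section~\ref{sec:proof} proves the corrected theorem. The appendices verify
the counterexample and the lemmas.

\section{Related Work}\label{sec:related}

The model, the estimator and the form of the conclusions come from \cite{JS};
all our references are to its arXiv version. We know of no later correction or
alternative proof. Other relevant work falls into four groups.\\

{\bf Sparse Recovery:} The outer layer of our proof is the primal-dual witness
method of Wainwright \cite{WAI}. Placing a norm constraint in the oracle problem
and then showing it to be slack is a device used by Loh and Wainwright
\cite{LW}.\\

{\bf Sparse plus Low-Rank Matrix Decomposition:} Deterministic conditions for
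separating the two components are given in \cite{CSPW,HKZ}, and Frobenius error
bounds under noise in \cite{ANW}. Entrywise bounds for convex robust PCA are
obtained in \cite{CFMY} by a leave-one-out analysis, for independent noise and
sufficiently large singular values. Our entrywise bound is deterministic. It
starts from the known fact that a nuclear norm penalty acts as a ridge penalty
with a data-dependent weight matrix \cite{AEP}.\\

{\bf Inference with Latent Factors:} Chandrasekaran, Parrilo and Willsky
\cite{CPW} introduced the sparse plus low-rank approach to Gaussian graphical
models, with order $p$ independent samples. Ren and Zhou \cite{RZ} pointed out
that order $\log p$ samples suffice for the sparse part when the entries of the
low-rank part are below the noise level. The first case of our
Lemma~\ref{lem:profile} is an instance of their observation.\\

{\bf System Identification:} Bento, Ibrahimi and Montanari \cite{BIM} proved
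support recovery by the LASSO in time $O(s^3\log p)$ when nothing is hidden.
Frobenius bounds for sparse plus low-rank dynamics appear in \cite{BLM} for
autoregressions and in \cite{PAL} for L\'evy-driven Ornstein--Uhlenbeck
processes; such bounds do not identify the support. Our concentration lemma is
of a standard kind, see \cite{BIM,NW,BM}.

\section{Problem Setting and Main Idea}\label{sec:setting}

The state $X=(x,u)$ consists of an observed part $x\in\real^p$ and a latent part
$u\in\real^r$, with $1\le r<p$. From a fixed $X(0)$ it evolves by
\[
dX=\cA^*X\,dt+dw\quad\text{or}\quad X(i+1)=(I+\eta\cA^*)X(i)+w(i),
\qquad \cA^*=\begin{bmatrix}A^*&B^*\\C^*&D^*\end{bmatrix}.
\]
In continuous time $w$ is a standard Brownian motion, and we set $\eta=0$. In
discrete time the $w(i)$ are independent $\mathcal N(0,\eta I)$ vectors and
$T=n\eta$. The goal is to learn $A^*$ from the path of $x$ up to time $T$. Each
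row and column of $A^*$ has at most $s$ non-zero entries.

For matrices, $\|\cdot\|_2$ and $\|\cdot\|_*$ are the spectral and nuclear
norms, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and
$\|\cdot\|_{\infty,1}$ is the largest $\ell_1$ norm of a row. For vectors,
$\|\cdot\|$ is Euclidean.

{\bf (A1) Stability:} $D>0$, where
$D:=-\lambda_{\max}((\cA^*+\cA^{*T})/2)$ in continuous time and
$D:=(1-\|I+\eta\cA^*\|_2^2)/\eta$ in discrete time.~$\blacksquare$

The stationary covariance $\cQ^*$ solves
$\cA^*\cQ^*+\cQ^*\cA^{*T}+\eta\cA^*\cQ^*\cA^{*T}+I=0$. Let $\Cmin$ and $\Dmax$ be
its extreme eigenvalues, $Q^*$ its $xx$ block and $R^*$ its $ux$ block. With
$\Phi_t=e^{t\cA^*}$ or $\Phi_i=(I+\eta\cA^*)^i$, we have
$\cQ^*=\int_0^\infty\Phi_t\Phi_t^Tdt$ or $\cQ^*=\eta\sum_{i\ge0}\Phi_i\Phi_i^T$,
so that $\Dmax\le1/D$. Define
\[
\kappa:=\frac1{D\,\Cmin}\ge1,\qquad \beta:=1+\frac{\|B^*\|_2}{D},\qquad
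P:=I-DQ^*,
\]
and note that $0\preceq P\preceq(1-1/\kappa)I$.

\subsection{Main Idea}
In the stationary regime, least squares on $x$ alone estimates $A^*+L^*$, where
\[
L^*:=Y(Q^*)^{-1},\qquad Y:=B^*R^* .
\]
Once a matrix $L$ has been fitted to absorb this bias, each row of $A$ solves a
LASSO problem whose noise contains the leftover $\Gamma=LQ^*-Y$. It is thus
enough to show that $\Gamma$ has small {\em entries}; the rank and singular
vectors of $L$ need not be close to those of $L^*$. Now every subgradient $Z$ of
the nuclear norm at $L$ satisfies $L=HZ$ for some $H\succeq0$. With $H$ frozen,
the optimality condition becomes a {\em linear} equation for $\Gamma$, which is
solved by a geometric series in $P$. We bound this series term by term.

\subsection{Identifiability}
Let $L^*=U^*\Sigma^*V^{*T}$ be the compact SVD. In \cite{JS}, $\mu$ is the least
number such that all rows of $U^*$ and $V^*$ have norm at most $\sqrt{\mu r/p}$
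and $\|U^*V^{*T}\|_\infty\le\sqrt{\mu r}/p$, and the assumption is

{\bf (A2)} $\alpha:=3\sqrt{\mu r/p}<1$.~$\blacksquare$

We need incoherence to persist under multiplication by $P$. Let $\Pc$ and
$\Prow$ be the orthogonal projectors onto the column and row spaces of $Y$. Fix
any $\bar\mu>0$ such that, for all $j$,
\begin{equation}\label{eq:inc}
\|\Pc e_j\|\le\eps,\qquad
\frac1\kappa\sum_{i\ge0}\|\Prow P^ie_j\|\le\eps,\qquad
\text{where }\eps:=\sqrt{\frac{\bar\mu r}{p}} .
\end{equation}
The value $\eps=1$ always works. Here are two cases in which $\mu$ controls
$\bar\mu$.
\begin{itemize}
\item If $Q^*$ maps the span of $V^*$ to itself, then $\Prow=V^*V^{*T}$ commutes
with $P$, and $\bar\mu=\mu$ works. This invariance is used, without being
assumed, in the proof of Lemma~5 of \cite{JS}.
\item If $DQ^*$ is diagonally dominant with margin $d>0$, then
$\bar\mu=4\mu/d^2$ works. Indeed $\|P^ie_j\|_1\le(1-d)^i$, and
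$\|\Prow e_k\|\le\kappa\|V^{*T}DQ^*e_k\|\le2\kappa\sqrt{\mu r/p}$ for every $k$.
\end{itemize}

\subsection{Algorithm}
The estimator of \cite{JS} is
\begin{equation}\label{eq:opt}
(\hA,\hL)\in\arg\min_{A,L}\ \mathcal L(A+L)+\lambda_A\|A\|_1+\lambda_L\|L\|_*,
\end{equation}
where $\mathcal L(M)$ is, in continuous and discrete time respectively,
\[
\frac1{2T}\int_0^T\!\|Mx\|^2dt-\frac1T\int_0^T\!(Mx)^Tdx,
\qquad
\frac1{2\eta^2n}\sum_{i=0}^{n-1}\|x(i+1)-x(i)-\eta Mx(i)\|^2 .
\]
The second loss is non-negative and the first is almost surely a positive
definite quadratic, so minimizers exist.

\subsection{High-dimensional setting}
We keep the usual LASSO condition unchanged. Let $S_k$ be the support of row $k$
of $A^*$.

{\bf (A3) Incoherence:}
$\theta:=1-\max_k\|Q^*_{S_k^cS_k}(Q^*_{S_kS_k})^{-1}\|_{\infty,1}>0$.~$\blacksquare$

\section{Main Results}\label{sec:main}

We first recall the original statement. Let
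$\ell_0=\log(4((s+2r)p+r^2)/\delta)$, and let $m$ be the larger of
$80\|B^*\|_{\infty,1}/\sqrt D$ and $(\|X(0)\|^2+(\sqrt\eta+1)^2)^{1/2}$. Its
remaining assumptions are as follows, with $K$ a universal constant.

{\bf (A4)} $\lambda_A=\frac{16m(4-\theta)}{\theta\sqrt D}\sqrt{\ell_0/T}$ and
\[
\frac{\lambda_L}{\lambda_A\sqrt p}=\frac1{1-\alpha}
\left(\Big(\frac{3\alpha\sqrt s}4+\frac{(8-\theta)s}{\theta(4-\theta)}\Big)
\Big(\frac{\theta\sqrt p}{9s\sqrt s}+1\Big)+\frac12\right).
\]

{\bf (A5)} $T\ge Ks^3\ell_0/(D^2\theta^2\Cmin^2)$.\\

Let $A_{\min}$ be the least magnitude of a non-zero entry of $A^*$, and put
\[
\nu=\frac{\alpha\theta}{2\Dmax}+\frac{(8-\theta)\sqrt s}{\Cmin(4-\theta)},\qquad
\rho_0=\min\Big(\frac\alpha4,\
\frac{\theta\alpha\lambda_A}{5\theta\alpha\lambda_A+16\Dmax\|L^*\|_2}\Big).
\]
Theorem~1 of \cite{JS} claims that under (A1)--(A5), with probability $1-\delta$,
\begin{equation}\label{eq:claims}
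\begin{gathered}
\supp(\hA)\subset\supp(A^*),\qquad \|\hA-A^*\|_\infty\le\nu\lambda_A,\\
\|\hL-L^*\|_2\le\frac{\rho_0\|L^*\|_2}{1-5\rho_0},\qquad
\sgn(\hA)=\sgn(A^*),
\end{gathered}
\end{equation}
the last provided $A_{\min}>\nu\lambda_A$. By the definition of $\rho_0$, the
bound claimed for $\hL$ is at most $\theta\alpha\lambda_A/(16\Dmax)$.

Our counterexample is a symmetric, rescaled variant of the illustrative example
in \cite{JS}. Let $r=5$ and $p=5q$ with $q\ge46$. Split the observed variables
into five consecutive groups of size $q$, and let the columns of
$U\in\real^{p\times5}$ be the group indicators divided by $\sqrt q$. Take
\begin{equation}\label{eq:example}
\cA^*=\cA_b:=\begin{bmatrix}-I&bU\\bU^T&-I\end{bmatrix},\qquad
\tfrac12\le b\le\tfrac34,\qquad 0\le\eta<1,\qquad X(0)=0 .
\end{equation}

\begin{theorem}\label{thm:false}
The systems \eqref{eq:example} satisfy (A1)--(A3), with $s=1$ and
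$\alpha=15/\sqrt p$. Choose the regularizers by (A4).

\noindent{\bf (a) Failure of the Algorithm:} Fix $p,b,\eta,\delta$ and let
$T\to\infty$. Then (A5) and $A_{\min}>\nu\lambda_A$ eventually hold, but with
probability tending to one all four claims in \eqref{eq:claims} are false.

\noindent{\bf (b) Failure of Every Estimator:} Let $\eta=0$, $\delta=1/5$,
$T\ge2$, and let $p$ exceed a universal constant. No estimator satisfies the
bound on $\|\hL-L^*\|_2$ in \eqref{eq:claims} with probability $1-\delta$ for
all $b$.
\end{theorem}

The proof is in Appendix~\ref{app:example}. One place where the argument of
\cite{JS} breaks is the inequality labeled ``(SVD)'' in the proof of its
Lemma~3. It bounds an error in $L$ by a multiple of the error in the singular
vectors, and fails for $L=L^*/2$.

For the corrected theorem, let $K_0\ge1$ be the universal constant of
Lemma~\ref{lem:conc}, let $0<\delta<1$, and define the noise level
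\[
\sigma:=K_0\sqrt{\frac{\ell}{DT}},\qquad
\ell:=\log\frac{2p}\delta+\bar\mu r+D\|X(0)\|^2 .
\]

{\bf (A2$'$) Identifiability:} $\kappa^{5/2}s\,\eps\le\theta/768$.~$\blacksquare$

{\bf (A4$'$) Regularizers:}
$\lambda_A\ge\dfrac{1536\,\kappa^{5/2}\beta\sigma}{\theta}$ and
$\lambda_L=\dfrac{\theta\lambda_A}{48\,\kappa^{3/2}\eps^2}$.~$\blacksquare$

{\bf (A5$'$) Sample Complexity:}
$T\ge\dfrac{(28K_0)^2\kappa^{5/2}s^2\,\ell}{D\theta^2}$, that is,
$\sigma\le\dfrac{\theta}{28\kappa^{5/4}s}$.~$\blacksquare$

\begin{theorem}\label{thm:main}
Assume (A1), (A2$'$), (A3), (A4$'$) and (A5$'$), in discrete or continuous time.
With probability at least $1-\delta$, every solution of \eqref{eq:opt} satisfies

\noindent{\bf (a) Subset Support Recovery:} $\supp(\hA)\subset\supp(A^*)$.

\noindent{\bf (b) Error Bounds:}
\[
\|\hA-A^*\|_\infty\le\frac{3\sqrt s}{2\,\Cmin}\lambda_A\le\nu\lambda_A
\quad\text{and}\quad \|\hL-L^*\|_2\le\frac{2\lambda_L}{\Cmin}.
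\]

\noindent{\bf (c) Exact Signed Support Recovery:} If
$A_{\min}>3\sqrt s\,\lambda_A/(2\,\Cmin)$, and in particular if
$A_{\min}>\nu\lambda_A$, then $\sgn(\hA)=\sgn(A^*)$.
\end{theorem}

{\bf Remark 1:} The three conclusions about $\hA$ have their original form, and
there is still no lower bound on the singular values of $L^*$. The horizon
scales as $s^2$, as was conjectured in \cite{JS} from simulations. The costs are
these. Assumption (A2$'$) involves $\bar\mu$ in place of $\mu$, and a factor
$\kappa^{5/2}s/\theta$. The quantity $\ell$ adds $\bar\mu r$ and the initial
condition to the logarithm. The regularizer $\lambda_A$ depends on $\|B^*\|_2$
in place of $\|B^*\|_{\infty,1}$, and the powers of $\kappa$ and $1/D$ are
larger. Finally, the bound on $\hL$ is weaker. Theorem~\ref{thm:false} shows
that (A4) and the bound on $\hL$ had to change. We do not claim that the other
costs are necessary.

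{\bf Remark 2:} On the same event, the proof of Lemma~\ref{lem:profile} shows
that $\hL=0$ as long as $DT\le p^2/(\bar\mu r)$. Over such horizons the entries
of $Y$ lie below $\lambda_A$, as in \cite{RZ}. The low-rank term takes effect
later, and it is what allows $\lambda_A$ to keep decreasing like $T^{-1/2}$. If
$\hL\ne0$, the same proof gives $\|\hL-L^*\|_2\ge(1-\eps)\lambda_L/\Dmax$, so
the order $\lambda_L$ in (b) is exact for this estimator.

{\bf Illustrative Example:} Take \eqref{eq:example} with $b=1/2$ and $\eta=0$.
Then $Q^*=\frac12I+\frac16UU^T$ and $L^*=\frac14UU^T$, while $D=1/2$,
$\kappa=6$, $\beta=2$, $\theta=3q/(3q+1)$, and we may take $\bar\mu=1$. Thus
(A2$'$) holds for large $p$. With the least $\lambda_A$ allowed by (A4$'$), the
signed support is recovered whenever $T$ exceeds a constant times
$\log(2p/\delta)$. The corrected theorem therefore covers a system that refutes
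the original.

\section{Proof of the Theorem}\label{sec:proof}

We prove Theorem~\ref{thm:main} in four steps, of which only the first is
probabilistic.

We may assume $D=1$. Indeed, multiply $X$ by $\sqrt D$, multiply time (hence $T$
and $\eta$) by $D$, and divide $\cA^*,A,L$ by $D$. This gives a system of the
same form with $D=1$. It multiplies $\cQ^*$ by $D$, divides $L^*$ and the
objective in \eqref{eq:opt} by $D$, and leaves
$\kappa,\beta,\theta,\eps,\sigma,\lambda_A,\lambda_L$ unchanged. From now on
\[
\kappa^{-1}I\preceq Q^*\preceq I,\qquad P=I-Q^*,\qquad \|Y\|_2\le\beta,\qquad
\eps,\sigma,\theta\le1 .
\]

Let $\widehat\cQ=\frac1T\int_0^TXX^Tdt$ and $\cW=\frac1T\int_0^Tdw\,X^T$. In
discrete time, let $\widehat\cQ=\frac1n\sum_{i<n}X(i)X(i)^T$ and
$\cW=\frac1T\sum_{i<n}w(i)X(i)^T$. Write $\hQ$ and $\widehat R$ for the $xx$ and
$ux$ blocks of $\widehat\cQ$, and $W$ for the $xx$ block of $\cW$. Set
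\[
E:=\hQ-Q^*,\qquad N:=W+B^*(\widehat R-R^*).
\]
In both models, substituting the dynamics into the loss gives
\begin{equation}\label{eq:grad}
Z:=-\nabla\mathcal L(A+L)=N+Y-(\Delta+L)\hQ,\qquad \Delta:=A-A^* .
\end{equation}

\begin{itemize}
\item{\bf STEP 1:} We bound the noise, and work on the resulting event for the
rest of the proof.

\begin{lemma}\label{lem:conc}
Assume (A1) with $D=1$, and $\eps,\sigma\le1$. Put
$h:=\sigma/\eps+\sigma^2/\eps^2$. If the universal constant $K_0$ is large
enough, then with probability at least $1-\delta$,
\[
\|E\|_\infty\le\sigma,\qquad\|N\|_\infty\le\beta\sigma,\qquad
\|E\|_2\le h,\qquad\|N\|_2\le\beta h .
\]
\end{lemma}

\item{\bf STEP 2:} We show that the low-rank fit leaves only small entries
behind. The key is the following deterministic fact. Here $\Pi_L$ denotes the
orthogonal projector onto the column space of $L$.

\begin{lemma}\label{lem:entry}
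Assume \eqref{eq:inc} with $\eps\le1$. Let $\Gamma=LQ^*-Y$, and suppose that
$Z=F-\Gamma$ lies in $\lambda\,\partial\|L\|_*$ for some $\lambda>0$ and some
$F$ with $\|F\|_2\le\eps\lambda$. Then
\[
\max_k\|\Pi_Le_k\|\le2\sqrt\kappa\,\eps\quad\text{and}\quad
\|\Gamma\|_\infty\le10\,\kappa^{3/2}\eps^2\lambda .
\]
\end{lemma}

We apply it uniformly over the compact convex set
\[
\cB:=\big\{A:\ \supp(A)\subset\supp(A^*),\ \
\max_k\|(A-A^*)^Te_k\|\le2\kappa\sqrt s\,\lambda_A\big\}.
\]

\begin{lemma}\label{lem:profile}
If $A\in\cB$ and $L$ minimizes the objective of \eqref{eq:opt} with $A$ held
fixed, then $\|L\hQ-Y\|_\infty\le11\kappa^{3/2}\eps^2\lambda_L$ and
$\|L-L^*\|_2\le2\kappa\lambda_L$.
\end{lemma}

\item{\bf STEP 3:} We solve an {\em oracle problem}. Let $(\tA,\tL)$ be any
minimizer of the objective over $\cB\times\real^{p\times p}$, and evaluate
$\Delta$ and $Z$ there. By \eqref{eq:grad},
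\begin{equation}\label{eq:lasso}
Z=G-\Delta Q^*,\qquad G:=N-\Delta E-(\tL\hQ-Y).
\end{equation}
The rows of $\Delta$ have $\ell_1$ norm at most $2\kappa s\lambda_A$, and
(A4$'$) gives $\beta\sigma\le\eps^2\lambda_L$. Hence
Lemmas~\ref{lem:conc} and~\ref{lem:profile}, with (A4$'$) and (A5$'$), yield
\[
\|G\|_\infty\le12\kappa^{3/2}\eps^2\lambda_L+2\kappa s\sigma\lambda_A
\le\theta\lambda_A/2 .
\]
Let $\Delta_k,Z_k,G_k$ denote $k$th rows. Moving row $k$ of $\tA$ toward that of
$A^*$ is feasible and cannot lower the objective, so
$\langle Z_k,\Delta_k\rangle+\lambda_A\|\Delta_k\|_1\ge0$. Therefore
\[
\kappa^{-1}\|\Delta_k\|^2\le\Delta_kQ^*\Delta_k^T
=\langle G_k-Z_k,\Delta_k\rangle\le\tfrac32\lambda_A\sqrt s\,\|\Delta_k\|,
\]
that is,
\begin{equation}\label{eq:row}
\|\Delta_k\|\le\tfrac32\kappa\sqrt s\,\lambda_A .
\end{equation}
The norm constraints in $\cB$ are thus slack. It follows that
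$Z_{kj}\in\lambda_A\partial|\tA_{kj}|$ for $j\in S_k$. Also
$Z\in\lambda_L\partial\|\tL\|_*$, because $L$ is unconstrained.

\item{\bf STEP 4:} We remove the support constraint. Fix $k$, let $S=S_k$ and
take $j\notin S$. Eliminating $\Delta_k$ from \eqref{eq:lasso} gives
$Z_{kj}=G_{kj}-(G_{kS}-Z_{kS})(Q^*_{SS})^{-1}Q^*_{Sj}$. By (A3),
\[
|Z_{kj}|\le\tfrac\theta2\lambda_A+(1-\theta)\big(1+\tfrac\theta2\big)\lambda_A
=\big(1-\tfrac{\theta^2}2\big)\lambda_A<\lambda_A .
\]
So $Z\in\lambda_A\partial\|\tA\|_1$, and $(\tA,\tL)$ solves \eqref{eq:opt}.

Now let $(\hA,\hL)$ be any solution. By convexity, its objective exceeds that of
$(\tA,\tL)$ by at least $\lambda_A\|\hA\|_1-\langle Z,\hA\rangle$. This is
positive unless $\supp(\hA)\subset\supp(A^*)$, which proves (a). If $\hA$ were
outside $\cB$, the segment joining the two solutions would contain an oracle
minimizer with a tight norm constraint, contrary to \eqref{eq:row}. Hence
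$(\hA,\hL)$ is itself an oracle minimizer. Part (b) follows from \eqref{eq:row},
Lemma~\ref{lem:profile} and $\nu\ge2\sqrt s/\Cmin$. Part (c) follows from (a)
and (b).\qed
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:false}}\label{app:example}

{\bf The assumptions.} Here $A^*=-I$, so $s=A_{\min}=1$. The matrix $\cA_b$ is
symmetric with eigenvalues $-1$ and $-1\pm b$. This gives (A1), as well as the
step size condition $\eta<2/\|\cA^*\|_2$ of \cite{JS}. The Lyapunov equation
gives $(\cQ^*)^{-1}=-2\cA_b-\eta\cA_b^2$. The $ux$ and $uu$ blocks of this
matrix are $-2b(1-\eta)U^T$ and $(2-\eta(1+b^2))I$, so block inversion yields
\[
L^*=\frac{2b^2(1-\eta)}{2-\eta(1+b^2)}\,UU^T .
\]
This has rank $5$. The rows of $U$ have norm $\sqrt{5/p}$ and
$\|UU^T\|_\infty=5/p$, so $\mu=5$ and $\alpha=15/\sqrt p<1$. The matrix $Q^*$ is
positive definite, and by symmetry its diagonal is constant. Hence
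$|Q^*_{jk}|<Q^*_{kk}$ for $j\ne k$, which is (A3).

{\bf Part (a).} With $s=1$, (A4) gives
\[
\frac{\lambda_L}{\lambda_A}\ge\frac{8-\theta}{4-\theta}\cdot\frac p9
\ge\frac{2p}9=\frac{10q}9 .
\]
The pair $(\hA+\hL,0)$ has the same loss as $(\hA,\hL)$. Optimality therefore
forces $\lambda_L\|\hL\|_*\le\lambda_A\|\hL\|_1$, and so
\begin{equation}\label{eq:cone}
\tfrac{10q}9\|\hL\|_*\le\|\hL\|_1 .
\end{equation}
Let $M$ be $L^*$ plus any diagonal matrix. It is block diagonal with $q\times q$
blocks. Cauchy--Schwarz in each block gives $\|M\|_1\le q\|M\|_*$, and also
$\|M\|_*\ge L^*_{12}>0$. By \eqref{eq:cone} and the triangle inequality,
\[
\tfrac{10q}9\|\hL-M\|_*+\|\hL-M\|_1\ \ge\ \tfrac q9\|M\|_*\ \ge\ \tfrac q9L^*_{12}.
\]
Thus the distance from $\hL-L^*$ to the diagonal matrices is bounded below by a
positive number that does not depend on $T$ or on the data.

On the other hand, the matrix $Z$ of \eqref{eq:grad} satisfies
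$\|Z\|_\infty\le\lambda_A\to0$ at any solution. Lemma~\ref{lem:conc}, applied
after rescaling and with $\eps=1$, gives $N\to0$ and $\hQ\to Q^*$ in
probability. Hence $(\hA-A^*)+(\hL-L^*)\to0$ in probability. With probability
tending to one, $\hA-A^*$ is therefore also bounded away from the diagonal
matrices. Since $A^*$ is diagonal and both error bounds in \eqref{eq:claims}
tend to zero, all four claims fail.

{\bf Part (b).} We use Le Cam's two-point method. Let $\tau=(10T)^{-1/2}$,
$b=\frac12$ and $b'=b+\tau\le\frac34$. Under $b$ we have
$\mathbb E\,X(t)X(t)^T\preceq\cQ^*\preceq I$. By Girsanov's formula, the
Kullback--Leibler divergence between the two laws of the full path is
\[
\frac12\,\mathbb E\int_0^T\|(\cA_{b'}-\cA_b)X\|^2dt
\le\frac T2\|\cA_{b'}-\cA_b\|_F^2=5\tau^2T=\frac12 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. The
two targets $b^2UU^T$ and $b'^2UU^T$ are more than $\tau$ apart. So, under one
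of the two laws, any given estimator has error above $\tau/2$ with probability
at least $1/4>\delta$. But $D\ge1/4$, $\Dmax\ge1$ and $m\le18$ throughout the
family, so the claimed error is at most
\[
\frac{\theta\alpha\lambda_A}{16\Dmax}=O\Big(\sqrt{\frac{\log p}{pT}}\Big)
\]
with a universal constant. For large $p$ this is below $\tau/2$.\qed

\section{Proof of Lemma~\ref{lem:entry}}

Let $L=U\Sigma V^T$ be the compact SVD. The inclusion
$Z\in\lambda\,\partial\|L\|_*$ means that $\|Z\|_2\le\lambda$, $ZV=\lambda U$ and
$U^TZ=\lambda V^T$ \cite{WAT}. With $H:=U\Sigma U^T/\lambda\succeq0$ (and $H=0$
if $L=0$), we get
\[
L=HZ,\qquad ZL^T\succeq0,\qquad \lambda\|\Pi_Le_k\|\le\|Z^Te_k\| .
\]

{\bf Rows.} Let $y=(I-\Pc)e_k$, $z=Z^Ty$ and $f=F^Ty$. Since $Y^Ty=0$, we have
$f-z=\Gamma^Ty=Q^*L^Ty$, and so
\[
0\le y^TZL^Ty=z^T(Q^*)^{-1}(f-z).
\]
By Cauchy--Schwarz,
$\|z\|\le\|(Q^*)^{-1/2}z\|\le\|(Q^*)^{-1/2}f\|\le\sqrt\kappa\,\eps\lambda$.
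Write $a:=\sqrt\kappa\,\eps$. Adding $\|Z^T\Pc e_k\|\le\eps\lambda$, we obtain
\begin{equation}\label{eq:rows}
\|Z^Te_k\|\le2a\lambda,\qquad\|\Pi_Le_k\|\le2a,\qquad
\|\Gamma^Te_k\|\le3a\lambda .
\end{equation}

{\bf Entries.} From $\Gamma+Y=H(F-\Gamma)Q^*$ and $Q^*=I-P$ we get
$(I+H)\Gamma=H(FQ^*+\Gamma P)-Y$. Equivalently,
\begin{equation}\label{eq:fix}
\Gamma=J(FQ^*+\Gamma P)+M,\qquad J:=(I+H)^{-1}H,\qquad M:=-(I+H)^{-1}Y .
\end{equation}
Here $0\preceq J\preceq I$ and $J=J\Pi_L$, so $\|J^ie_k\|\le2a$ for $i\ge1$.
Both $\Gamma=F-Z$ and $FQ^*+\Gamma P=F-ZP$ have spectral norm at most
$2\lambda$. Solving the first identity in \eqref{eq:fix} for $M$ and using
\eqref{eq:rows}, we find $\|M\|_2\le4\lambda$ and $\|M^Te_k\|\le7a\lambda$.
Hence
\[
\|M^TJ^ie_k\|\le8a\lambda\qquad\text{for all }i\ge0 .
\]
Since $\|P\|_2\le1-1/\kappa$, iterating \eqref{eq:fix} gives
\[
\Gamma=\sum_{i\ge0}J^i(JFQ^*+M)P^i .
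\]
Finally $M=M\Prow$, so \eqref{eq:inc} yields
\[
|\Gamma_{kj}|\le2a\,\eps\lambda\sum_{i\ge0}\|P\|_2^i
+8a\lambda\sum_{i\ge0}\|\Prow P^ie_j\|\le10\,a\kappa\eps\lambda ,
\]
which is the stated bound.\qed

\section{Proof of Lemma~\ref{lem:profile}}

Put $\omega:=96\kappa^{5/2}s/\theta$. Assumptions (A2$'$), (A5$'$) and (A4$'$)
give
\begin{equation}\label{eq:params}
\omega\eps\le\tfrac18,\qquad\omega\sigma^2\le\tfrac18,\qquad
32\kappa\beta\sigma\le\eps^2\lambda_L,\qquad
2\kappa s\lambda_A=\omega\eps^2\lambda_L .
\end{equation}
Each index lies in at most $s$ of the sets $S_k$, so for every vector $v$,
\[
\|\Delta v\|^2\le\sum_k\|\Delta_k\|^2\|v_{S_k}\|^2
\le s\max_k\|\Delta_k\|^2\,\|v\|^2 .
\]
Thus $\|\Delta\|_2\le2\kappa s\lambda_A$. By Lemma~\ref{lem:conc} and
\eqref{eq:params}, the matrix $F_0:=N-\Delta\hQ$ satisfies
\begin{equation}\label{eq:F0}
\|F_0\|_2\le\beta h+\omega\eps^2(1+h)\lambda_L
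\le\Big(\tfrac5{32}(\eps+\sigma)+\omega\sigma^2\Big)\lambda_L
\le\tfrac12\lambda_L .
\end{equation}
Up to a constant, the function minimized by $L$ is
\[
\tfrac12\,\text{trace}(L\hQ L^T)-\langle F_0+Y,L\rangle+\lambda_L\|L\|_* .
\]

{\bf Case 1: $\|Y\|_2<\lambda_L/2$.} Then $\|F_0+Y\|_2<\lambda_L$, so this
function is positive away from $0$, and $L=0$. Since $Y=\Pc Y\Prow$,
\eqref{eq:inc} gives $\|Y\|_\infty\le\kappa\eps^2\lambda_L$. Also
$\|L^*\|_2\le\kappa\|Y\|_2\le\kappa\lambda_L$. Both claims follow.

{\bf Case 2: $\|Y\|_2\ge\lambda_L/2$.} Then $\lambda_L\le2\beta$, and
\eqref{eq:params} gives $\sigma\le\eps^2/(16\kappa)$. In particular
$\sigma\le\eps$, so \eqref{eq:F0} improves to $\|F_0\|_2\le\eps\lambda_L/2$.
Moreover $h\le2\sigma/\eps\le1/(2\kappa)$, so $\hQ\succeq I/(2\kappa)$.
Optimality of $L$ says that
\[
Z=F_0+Y-L\hQ\in\lambda_L\partial\|L\|_* .
\]
Hence $\|L\hQ\|_2\le\frac32\lambda_L+\beta\le4\beta$, which gives
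$\|L\|_2\le8\kappa\beta$ and
\[
\|LE\|_2\le16\kappa\beta\sigma/\eps\le\eps\lambda_L/2 .
\]
Lemma~\ref{lem:entry} now applies with $F=F_0-LE$ and $\lambda=\lambda_L$, and
yields
\[
\|L\hQ-Y\|_\infty\le\|\Gamma\|_\infty+\max_k\|\Pi_Le_k\|\,\|LE\|_2
\le11\kappa^{3/2}\eps^2\lambda_L .
\]
Lastly $(L-L^*)Q^*=F-Z$, so $\|L-L^*\|_2\le2\kappa\lambda_L$.\qed

\medskip
For Remark~2, note that $\sigma^2\ge\bar\mu r/T$, so Case~2 requires
$T>p^2/(\bar\mu r)$. If $L\ne0$, then $\|Z\|_2=\lambda_L$, and so
$\|F-Z\|_2\ge(1-\eps)\lambda_L$.

\section{Concentration Results}

We prove Lemma~\ref{lem:conc} from three standard facts.
\begin{itemize}
\item[(i)] A $c$-Lipschitz function $\phi$ of a standard Gaussian vector has
variance at most $c^2$, and
$\mathbb P(|\phi-\mathbb E\phi|>c\sqrt{2z})\le2e^{-z}$ \cite{BLMa}.
\item[(ii)] Let $S$ be a Brownian stochastic integral, or a sum of conditionally
centered Gaussian increments, with predictable quadratic variation $V$. Then
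$\mathbb P(|S|>\sqrt{2zv},\,V\le v)\le2e^{-z}$. This is Markov's inequality for
the supermartingale $\exp(\gamma S-\gamma^2V/2)$.
\item[(iii)] The unit sphere of $\real^d$ has a $1/4$-net of at most $9^d$
points, and $\|M\|_2\le2\max|a^TMa'|$ over pairs $a,a'$ from the net \cite{VER}.
\end{itemize}

Fix $z\ge1$ and put $\xi=\sqrt{(z+\|X(0)\|^2)/T}$. For $\|a\|\le1$, let
$\phi(a)=(a^T\widehat\cQ a)^{1/2}$, the root mean square of the path $a^TX$. The
path $X$ is a deterministic term plus the convolution of $\Phi$ with the noise.
Since $D=1$, we have $\|\Phi_t\|_2\le e^{-t}$ and
$\|\Phi_i\|_2\le(1-\eta)^{i/2}$. Thus $\int_0^\infty\|\Phi_t\|_2dt$ and
$\eta\sum_i\|\Phi_i\|_2$ are at most $2$. By Young's convolution inequality,
$\phi(a)$ is a $(2/\sqrt T)$-Lipschitz function of the standardized noise. In
continuous time, (i) applies after expanding the noise in an orthonormal basis
of $L^2[0,T]$ and passing to the mean square limit of the truncations.

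Next, $\mathbb E\,XX^T=\cQ^*+\Phi(X(0)X(0)^T-\cQ^*)\Phi^T$ at each time, and the
time average of $\|\Phi\|_2^2$ is at most $1/T$. Therefore
\[
|\mathbb E\phi(a)^2-a^T\cQ^*a|\le(1+\|X(0)\|^2)/T\le\xi^2 .
\]
Together with both parts of (i), this shows that with probability at least
$1-2e^{-z}$,
\begin{equation}\label{eq:phi}
\big|\phi(a)-(a^T\cQ^*a)^{1/2}\big|\le2\sqrt{2z/T}+2/\sqrt T+\xi\le6\xi .
\end{equation}
In that case $|a^T(\widehat\cQ-\cQ^*)a|\le6\xi(2+6\xi)$.

Now take unit vectors $a,a'$. Apply \eqref{eq:phi} to $(a\pm a')/2$ and
polarize. Apply it also to $a'$, and use (ii) for $S=Ta^T\cW a'$, whose
quadratic variation $T\phi(a')^2$ is then at most $T(1+6\xi)^2$. With
probability at least $1-8e^{-z}$,
\begin{equation}\label{eq:pair}
\max\big(|a^T(\widehat\cQ-\cQ^*)a'|,\ |a^T\cW a'|\big)\le72(\xi+\xi^2).
\end{equation}

For the entrywise bounds, let $a'$ range over the $p$ observed coordinate
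vectors. Let $a$ range over the same vectors and over the normalized non-zero
rows of $B^*$, placed in the latent coordinates. There are at most $2p^2$ pairs.
We take $z=\log(32p^2/\delta)$, so that $\xi=O(\sigma/K_0)$.

For the spectral bounds, use (iii) with $d=p+r<2p$. There are at most $e^{9p}$
pairs. We take $z=9p+\log(16/\delta)$. Since $p=\bar\mu r/\eps^2$ and
$\eps\le1$, this gives $\xi=O(\sigma/(K_0\eps))$.

Each of the two union bounds over \eqref{eq:pair} costs probability at most
$\delta/2$. The implied constants are universal, so a large enough $K_0$ gives
all four inequalities of the lemma.\qed

\end{document}
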